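# Approximation Schemes for Equal-Demand Multi-Depot Capacitated Arc Routing on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Multi-depot Capacitated Arc Routing Problem (MCARP) with equal demands and arbitrary vehicle capacity. Yu, Liao, and Yang solved this problem exactly on a line. We give randomized polynomial-time approximation schemes in three more general settings. First, we treat the nonfixed destination problem on graphs of bounded treewidth, with any number of depots. Second, we treat the fixed destination problem on these graphs, with a bounded number of depots. Third, we treat the fixed destination problem on trees, with any number of depots. The capacity is never violated. As a special case, unit-demand capacitated vehicle routing with one depot has a polynomial-time approximation scheme on graphs of bounded treewidth. To our knowledge, only a quasi-polynomial scheme was known for this problem when the capacity is unbounded.

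**Key words:** approximation scheme; multi-depot; arc routing problem; vehicle routing problem; treewidth

## 1 Introduction

In the Capacitated Arc Routing Problem (CARP) of Golden and Wong [1], vehicles of capacity $Q$ leave a depot, serve the required edges of a network, and return. The total travel cost is to be minimized. With demands at vertices one obtains the Capacitated Vehicle Routing Problem (CVRP). The multi-depot versions, MCARP and MCVRP, model services such as waste collection that operate from several sites. A vehicle must either return to its own depot (fixed destination) or may stop at any depot (nonfixed destination).

On general graphs the problems are APX-hard [2], and the known ratios are large. The tour partition method of Haimovich and Rinnooy Kan [3] was extended to the MCVRP by Li and Simchi-Levi [4] and to the MCARP by Yu et al. [5]. After work of Friggstad and Mömke [6], Zhao and Xiao [7] obtained the ratio $10/3$ for the MCVRP with splittable demands.

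Much better results hold on simple networks. Yu et al. [5] solved the equal-demand MCARP on a line in quadratic time, and named trees as a possible next use of line algorithms. On trees the CVRP is NP-hard [8]. Becker and Paul [9] developed a framework for approximation schemes on trees, which allows a small capacity violation in the CVRP. Mathieu and Zhou [10] gave a Polynomial-Time Approximation Scheme (PTAS) for the unit-demand CVRP on trees with one depot. For bounded treewidth, a PTAS is known when $Q$ is bounded [11]. For arbitrary $Q$, the best result we know is the quasi-polynomial scheme of Jayaprakash and Salavatipour [12].

The gap between trees and bounded treewidth matters for multi-depot routing. Yu et al. reduce the nonfixed destination problem to the CARP by contracting the depots, and this turns even a tree into a graph of treewidth two. On such graphs many vehicles can pass between the same two vertices along different paths. Each collects a little demand at no detour, and each has a different amount of room left. This cannot happen in a tree.

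We obtain the following results for equal demands and arbitrary $Q$. First, there is a randomized PTAS for the nonfixed destination MCARP on graphs of bounded treewidth, with any number of depots. Second, there is one for the fixed destination MCARP on these graphs when the number of depots is bounded. Third, there is one for the fixed destination MCARP on trees, with any number of depots. All three follow from an additive guarantee that holds for any number of depots. The exponent of the running time is a large constant, so we report no experiments.

The algorithm records the exact loads of only a few parts of each route. The other parts are pooled in *packets*, of which it records only the average load. We show that averages suffice to recover routes that respect the capacity. With two levels of packets, only $O(\log n/\log\log n)$ of them matter at any node of a tree decomposition. Each is described by $O(\log\log n)$ bits, which makes a dynamic program polynomial.

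Several ingredients are borrowed. Linear grouping is due to Fernandez de la Vega and Lueker [13], and was applied to the CVRP in Refs. [10, 12]. Separating distance scales and cutting the tree into pieces follow Ref. [10]. Approximate counters on a shallow decomposition follow Lampis [14]. The two levels of packets resemble low-hop shortcuts of trees [15], and Lemma 3 resembles the nets of Ref. [16].

Section 2 fixes notation. Section 3 defines a relaxed solution, called a sketch, and converts it into routes. Section 4 shows that a cheap sketch exists, and Section 5 computes one. Sections 6 and 7 derive the schemes for bounded treewidth and for trees.

## 2 Preliminary

**Definition 1** An instance of the equal-demand MCARP consists of a connected undirected multigraph $G=(V,E)$, rational costs $c\geqslant0$, required edges $R\subseteq E$, depots $D\subseteq V$, and an integer $Q\geqslant1$. A *route* is a closed walk through a depot that serves at most $Q$ of the required edges it traverses. We seek routes of minimum total cost that serve every required edge once. The number of routes is unrestricted.

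**Definition 2** In the nonfixed destination MCARP, a route is a walk between two depots, which may differ.

Loops are allowed, and a unit demand at a vertex is modelled by a required loop of cost zero. Let $n=|V|+|E|$. We may assume that $Q\leqslant n$, and that $n$ exceeds any fixed constant. The optimal value is $Z^*$, the distance in $G$ is $c_s(u,v)$, and $r(v)$ is the distance from $v$ to the nearest depot. A randomized PTAS returns, for each fixed $\epsilon>0$ and in polynomial time, a feasible solution of expected cost at most $(1+\epsilon)Z^*$.

We use two known facts about graphs of fixed treewidth $w$.

**Fact 1** [17] One can find in polynomial time a rooted binary tree decomposition of depth $O(\log n)$ whose bags have at most $b=3w+3$ vertices.

**Fact 2** [18] There is a constant $\beta=\beta(w)$ with the following property. For every $L>0$, one can sample in polynomial time a partition of $V$ such that vertices in the same part are at distance at most $\beta L$, and each edge $e$ joins different parts with probability at most $c(e)/L$.

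Throughout Sections 3–5 we are given a set $U\subseteq V$ whose pairwise distances are at most $\Delta$, and an integer $N$. We compare with a *reference solution* of cost $Z$. It has $N\leqslant n$ routes, each lying in $U$ and costing at most $\Delta$. We may assume that no route traverses an edge more than twice.

Let $T$ be a decomposition of $G[U]$ as in Fact 1, with bags $B_t$. For each edge $e$ we attach $2n$ new leaves whose bag consists of the ends of $e$. With copies of bags, this can be done so that $T$ stays binary and of depth $\ell=O(\log n)$. If $e$ is required, one of these leaves is its *service leaf*.

A node counts as its own ancestor and descendant. A vertex is *visible* at $t$ if it belongs to the bag of an ancestor of $t$. The following properties are immediate.

- The nodes at which $v$ is visible are the descendants of the highest node whose bag contains $v$.
- Only $O(\log n)$ vertices are visible at a node, so each has a name of $O(\log\log n)$ bits there.
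- If $v$ is visible at $t$ and lies in the bag of a descendant of $t$, then $v\in B_t$.

We fix $0<\epsilon\leqslant1/20$ and put $\delta=\epsilon^{10}$ and $\tau=\epsilon^5Q$. The constant $\kappa=\kappa(w,\epsilon)$ is chosen in Section 4, and $K=\lceil\kappa\log n/\log\log n\rceil$. Constants hidden in $O(\epsilon)$ are absolute.

## 3 Sketches and Their Rounding

### 3.1 Sketches

A sketch consists of *packets*, *gates*, and *segments*. Every packet and every segment owns a multigraph on $U$, whose edges we call *links*. There are three kinds of links.

- A *service* is a required edge $e$. It has cost $c(e)$ and weight $1$.
- A *jump* joins two vertices $u,v$. It has cost $c_s(u,v)$ and weight $0$.
- A *draw* of a packet $p$ joins the ends $u_p,v_p$ of $p$. It has cost $0$ and weight $\mu_p$.

Packets have level 1 or 2. A packet of level 1 contains no draws. A packet of level 2 may contain draws of level 1, and a segment may contain draws of level 2. Every required edge occurs exactly once as a service. The cost of the sketch is the total cost of its links.

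**Packets.** A packet $p$ has a multigraph $G_p$, two ends, and an *anchor* vertex $z_p$. Its number $\mu_p\leqslant\tau$ is either zero or a power of $1+\epsilon$ that is at least $n^{-3}$. Let $n_p$ be the number of draws of $p$, and let $\lambda_p$ be the maximum number of link-disjoint $u_p$–$v_p$ paths in $G_p$. We require:

- **(P1)** $G_p$ is connected and contains both ends, and its other vertices have even degree.
- **(P2)** $n_p\geqslant1$, and $G_p$ has weight at most $(1+\epsilon)n_p\mu_p$. If $u_p\neq v_p$, then $n_p\leqslant(1+\epsilon)\lambda_p$.
- **(P3)** Every vertex of $G_p$ is within distance $2\delta\Delta$ of $z_p$, and every link has weight at most $\tau$.

**Gates and segments.** A gate has a label $(H,i,\phi,z,x)$. Here $H\in U$ is its *home*, $i\in\{0,\ldots,n\}$ its index, $\phi$ a bit, $z\in U$ its location, and $x\in\{0,\ldots,Q\}$ its value. A gate is *initial*, *interior*, or *final*. Initial gates have $z=H$ and $\phi=0$. Final gates have $z=H$ and $\phi=1$.

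A segment leaves a non-final gate $(H,i,\phi,z,x)$ and enters a non-initial gate $(H,i+1,\phi',z',x')$. We require:

- **(S1)** Its links form a walk from $z$ to $z'$, which contains a depot if $\phi'>\phi$.
- **(S2)** If it has $s$ services and its draws have total weight $a$, then $s+(1-6\epsilon)a\leqslant x'-x$.

The *imbalance* of a gate is the absolute difference between the numbers of segments entering and leaving it. We require:

- **(C)** At most $N$ segments leave initial gates. There are at most $\epsilon N$ packets. The interior gates have total imbalance at most $\epsilon N$.

**Placement.** Every link is placed at a node of $T$ where both of its ends are visible. A service is placed at its service leaf. A link is *local* if both ends lie in the bag of its node. Each segment also has two *records*, one for each of its gates, and each record is placed at a node.

The *scope* of an object is the smallest subtree of $T$ containing certain nodes. For a packet, these are the nodes of its links and of its draws. For a segment, they are the nodes of its links and records. For a gate, they are the nodes of the records that refer to it.

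Copies of a link in the same multigraph and at the same node count as one *distinct* link with a multiplicity. We require:

- **(W1)** Each node lies in at most $K$ packet scopes, $\kappa$ segment scopes, and $\kappa$ gate scopes. It carries at most $K$ distinct links.
- **(W2)** The anchor $z_p$ is visible throughout the scope of $p$. A link of $G_p$ placed at $t$ has both ends in $B_t\cup\{z_p\}$.
- **(W3)** Each segment has at most $K$ distinct non-local links.

A sketch is *strict* if (P2) holds without the factors $1+\epsilon$, (S2) holds with $5\epsilon$ in place of $6\epsilon$, and all multiplicities are at most $n^3$.

### 3.2 From a sketch to routes

Let $A_j$ be the sum of $c_s(u_p,v_p)$ over all draws of level $j$.

**Lemma 1** Let $j\in\{1,2\}$. Let $C_1,\ldots,C_M$ be closed walks of links, each through a depot, that together contain all draws of level $j$. Suppose that these draws have weight $a_i\leqslant2Q$ in $C_i$. In randomized polynomial time we can eliminate these draws, using new jumps and new closed walks through depots, so that:

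(a) Each link of each packet of level $j$ is used exactly once.

(b) The links that replace the draws in $C_i$ have weight at most $(1-6\epsilon)a_i$.

(c) Each new walk has weight at most $Q$, and their expected number is $O(\epsilon)(M+N)$.

(d) The expected cost of the new jumps is $O(\epsilon)\big(A_j+(M+N)\Delta\big)$.

**Proof** We first split each packet $p$ of level $j$ into exactly $n_p$ walks from $u_p$ to $v_p$. If the ends coincide, take an Euler tour of $G_p$ and $n_p-1$ empty walks.

Otherwise, add at most $\epsilon n_p+1$ jumps between the ends. By (P2), we can do so such that $n_p$ link-disjoint paths exist and the degrees of the ends have the parity of $n_p$. The links outside these paths form Eulerian components. By (P1), each component touches a path and can be inserted into it. The added jumps cost at most $\epsilon A_j+\epsilon N\Delta$ in total.

Next we make all these walks light. From each walk, repeatedly cut off a shortest initial part of weight at least $\tau$. At a cut vertex $x$, add two jumps between $x$ and $u_p$. Each part that is cut off becomes a closed walk at $u_p$ of weight below $2\tau$. What remains is a $u_p$–$v_p$ walk of weight below $\tau$.

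Attach the closed walks one at a time to the currently lightest of the $n_p$ walks. That walk has weight at most $(1+\epsilon)\mu_p\leqslant2\tau$, so all final weights are at most $4\tau$. The packets have total weight at most $(1+\epsilon)\sum_i a_i\leqslant4MQ$. Hence there are at most $4M/\epsilon^5$ cuts. By (P3), each costs at most $8\delta\Delta$, which gives $O(\epsilon)M\Delta$ in total.

Now match the walks of each packet to its draws by a uniformly random bijection, independently for different packets. Fix $i$ and write $a=a_i$. The walks matched to draws of $C_i$ have expected total weight at most $(1+\epsilon)a$. If $a=0$, we keep all of them. Otherwise we reject some of them by three rules.

1. Reject every walk of weight greater than $\epsilon^3a$.
2. Reject every walk independently with probability $8\epsilon$.
3. If the remaining weight $S$ exceeds $(1-6\epsilon)a$, reject all walks.

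The weights that two draws contribute to $S$ are independent if their packets differ. They have nonpositive covariance if the packet is the same, since the sampling is without replacement. Therefore
$$\mathbf E S\leqslant(1-8\epsilon)(1+\epsilon)a\leqslant(1-7\epsilon)a,\qquad \operatorname{Var}S\leqslant\epsilon^3a\cdot(1+\epsilon)a .$$
By Chebyshev's inequality, Rule 3 applies with probability at most $2\epsilon$.

A kept walk replaces its draw. For a rejected walk, we replace the draw by a jump, and close the walk at $u_p$ with a second jump. This gives (b). In expectation, Rule 1 rejects at most $2\epsilon^{-3}$ walks for $C_i$, each at a cost of at most $8\delta\Delta$. Rules 2 and 3 reject each draw with probability at most $10\epsilon$. So these jumps have expected total cost $O(\epsilon)(A_j+M\Delta)$.

The expected weight rejected from $C_i$ is $O(\epsilon)Q$. This is clear if $a<\epsilon Q$. If $a\geqslant\epsilon Q$, then Rule 1 never applies, because $4\tau\leqslant\epsilon^4Q$. Rule 2 rejects expected weight $O(\epsilon)a$, and Rule 3 rejects expected weight at most $2\epsilon\,\mathbf ES+\sqrt{\operatorname{Var}S}=O(\epsilon)a$.

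Finally, for each packet, concatenate its rejected closed walks into closed walks of weight at most $Q$. Since $4\tau\leqslant Q/2$, all but one of these can be given weight above $Q/2$. Join each to a depot in $U$ by two jumps, at cost at most $2\Delta$. Their expected number is $\epsilon N+O(\epsilon)M$. This proves (a), (c), and (d). ■

**Lemma 2** A sketch of cost $Z'$ can be converted, in randomized polynomial time, into a feasible solution of expected cost at most $(1+O(\epsilon))Z'+O(\epsilon)N\Delta$.

**Proof** At every interior gate, pair as many entering and leaving segments as possible. Indices increase along segments, so the segments form chains without cycles. By (C), there are $M\leqslant(1+\epsilon)N$ chains.

A chain from an initial gate to a final gate is a closed walk at its home, and it contains a depot by (S1). There are at most $\epsilon N$ other chains. We close each of them through a depot at cost at most $2\Delta$.

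Suppose a chain has $s$ services and draw weight $a$. Summing (S2) along it gives $s+(1-6\epsilon)a\leqslant Q$, and in particular $a\leqslant2Q$. Apply Lemma 1 with $j=2$. All resulting walks have weight at most $Q$, and together they contain all draws of level 1. Apply Lemma 1 again with $j=1$. Only services and jumps remain. Replacing jumps by shortest paths gives a feasible solution.

It remains to bound $A_1$ and $A_2$. By (P2), $n_pc_s(u_p,v_p)$ is at most twice the length of $G_p$, where a draw is given the distance between its ends as its length. Hence $A_1\leqslant2Z'$ and $A_2\leqslant2(Z'+A_1)\leqslant6Z'$. The claim follows from parts (c) and (d) of Lemma 1. ■

## 4 Existence of a Cheap Sketch

### 4.1 Hubs and grouping

For a walk $P$ in $G[U]$, the nodes whose bags meet $P$ form a subtree $T_P$. Let $\mathrm{top}(P)$ be its highest node.

**Lemma 3** Consider any family of walks of cost at most $\Delta$, and let $\theta>0$. We can assign to each walk $P$ a *hub* $(a,h)$, where $a$ is an ancestor of $\mathrm{top}(P)$ and $h\in B_a$ is within distance $\theta\Delta$ of $P$, such that the following holds. Let $T_P^+$ be $T_P$ together with the path from $\mathrm{top}(P)$ to $a$. For each node $t$, the walks with $t\in T_P^+$ have at most $f(b,\theta)$ different hubs.

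**Proof** We prove a more general statement by induction on $j$. Let $S$ be a subtree of $T$, with sets $B'_t\subseteq B_t$ of size at most $j$ for $t\in S$. Suppose that each walk has its top node in $S$, and meets each $B_t$ with $t\in S$ only inside $B'_t$. Then hubs with $a\in S$ can be assigned so that the bound at the nodes of $S$ is $f_j$, where
$$f_0=0,\qquad f_j=(1/\theta+2)(j+f_{j-1}).$$

For $j=0$ there are no walks. For $j\geqslant1$, divide $S$ into *zones* from the top down. The root of $S$ starts a zone. Suppose that the parent of $t$ lies in the zone with root $a$. Then $t$ joins this zone if some vertex of $B'_t$ is within distance $\theta\Delta$ of $B'_a$. Otherwise $t$ starts a new zone.

Consider the walks whose top node lies in the zone with root $a$. If such a walk comes within distance $\theta\Delta$ of some $h\in B'_a$, give it the hub $(a,h)$. For the other walks, delete from the sets of this zone all vertices within distance $\theta\Delta$ of $B'_a$. The sets now have size at most $j-1$, and these walks avoid the deleted vertices. Apply induction to the zone.

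Now fix $t\in S$ and a walk $P$ with $t\in T_P^+$. If $t$ is an ancestor of $\mathrm{top}(P)$, the two nodes lie in the same zone. Otherwise, consider the zone roots on the path from $\mathrm{top}(P)$ down to $t$. Since bags are separators, a subwalk of $P$ or of its reverse visits their sets $B'$ in order. Consecutive sets are more than $\theta\Delta$ apart, so there are at most $1/\theta+1$ such roots.

Thus $\mathrm{top}(P)$ lies in one of the last $1/\theta+2$ zones on the path from the root of $S$ to $t$. The last node of that zone on this path belongs to $T_P^+$. So each of these zones contributes at most $j+f_{j-1}$ hubs. ■

**Lemma 4** Let $F_1,\ldots,F_m$ be nonempty $u$–$v$ walks of links, with $m\leqslant n^3$. Suppose that each weight $q_k$ is zero or lies in $[1,2\delta Q]$. Their links can be distributed among at most $1/\epsilon+1$ packets, with ends in $\{u,v\}$, that satisfy (P1) and the strict form of (P2). Each $F_k$ is replaced by a $u$–$v$ walk of weight between $q_k$ and $(1+2\epsilon)q_k$, made of draws of these packets and at most one jump. At most $3\epsilon m$ jumps are used.

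**Proof** To *round* a positive number means to round it up to a power of $1+\epsilon$; zero stays zero. If $m\leqslant1/\epsilon$, make each $F_k$ a packet whose $\mu$ is the rounded $q_k$, and replace $F_k$ by one draw. If all weights are zero, use a single packet with $\mu=0$, drawn once for each walk.

Otherwise, let $q_1\leqslant\cdots\leqslant q_m$. Let $g$ be the least even integer with $g\geqslant\epsilon m$, so that $g\leqslant3\epsilon m$. Divide $F_1,\ldots,F_{m-g}$ into at most $1/\epsilon$ consecutive groups of size at most $g$. Each group becomes a packet with ends $u,v$, whose $\mu$ is the rounded average weight of the group.

For $k>g$, replace $F_k$ by a draw of the group containing $F_{k-g}$, and let $\alpha_k$ be the average weight of that group. All members of that group precede $F_k$, so $\alpha_k\leqslant q_k$. For $k\leqslant g$, replace $F_k$ by a jump and put $\alpha_k=0$. Each group is drawn exactly as often as it has members.

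The last $g$ walks form one more packet, with both ends equal to $u$. Its degrees are even because $g$ is even. Its number $\mu_0$ is a power of $1+\epsilon$ in $(\epsilon/2,\epsilon]$. Add $\lceil(q_k-\alpha_k)/\mu_0\rceil$ draws of it to the replacement of $F_k$. Since
$$\sum_{k=1}^m(q_k-\alpha_k)=\sum_{k>m-g}q_k>0,$$
this packet satisfies (P2) strictly.

The replacement of $F_k$ has weight at least $q_k$. Its weight is zero if $q_k=0$, and at most $(1+\epsilon)q_k+\epsilon\leqslant(1+2\epsilon)q_k$ otherwise. All numbers $\mu$ used above are admissible. ■

### 4.2 Construction

**Lemma 5** For a suitable constant $\kappa(w,\epsilon)$, there is a strict sketch of cost at most $Z+O(\epsilon)N\Delta$.

**Proof** Give every edge traversal of the reference solution its own leaf among those of its edge. A serving traversal gets the service leaf and becomes a service. Every other traversal becomes a jump. Put $\theta=\epsilon\delta$ and $f=f(b,\theta)$.

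*Homes and marks.* Apply Lemma 3 to the routes. The vertex $H$ of the hub of a route is its home. Open the route at a vertex within distance $\theta\Delta$ of $H$, and add two jumps so that it runs from $H$ to $H$. Place these jumps at the leaves of the first and last traversals.

Scan the route. Mark a traversal whenever, counting it, the cost since the last mark exceeds $\delta\Delta$ or the load since the last mark exceeds $\delta Q$. Also mark the first traversal, the last one, and one that is incident with a depot. A route gets at most $3/\delta$ marks. A subwalk without marks has cost at most $\delta\Delta$ and load at most $\delta Q$.

*Cells and blocks.* Let $\Gamma\geqslant2$ be a constant chosen below. Working upward in $T$, select a node if at least $\Gamma$ marked leaves lie below it but below no previously selected node. Then add the lowest common ancestors of all pairs of selected nodes. At most $6N/(\delta\Gamma)$ nodes are selected, and none is a leaf.

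The *cells* are the selected nodes and the components of $T$ without them. Each cell has fewer than $\Gamma$ marked leaves. If there is more than one cell, there are at most $24N/(\delta\Gamma)$.

Let $X$ be a component cell with highest node $X^\uparrow$. By closure under lowest common ancestors, at most one node of $X$ has a child outside $X$. Call this node $X^\downarrow$, and put $X^\downarrow=X^\uparrow$ if there is none. A vertex that occurs in bags both inside and outside $X$ lies in the bag of $X^\uparrow$ or $X^\downarrow$.

The cells form a binary tree of depth at most $\ell$. Cut it at every $\sigma$-th level, where $\sigma=\lceil\frac12\log_2\log_2n\rceil$, and call the resulting unions of cells *blocks*. A block has at most $2^\sigma$ cells and at most $2^\sigma$ child blocks. A node of $T$ has at most $\ell/\sigma+1$ block roots among its ancestors.

*Segments.* Divide each route into maximal subwalks whose leaves lie in one cell. Those that contain a mark are its *cores*. Between two consecutive cores lies a *leg*, which may be a single vertex. Legs contain no marks.

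Apply Lemma 3 to the legs. Cut each leg at a vertex within distance $\theta\Delta$ of its hub vertex $h$. Extend both halves to $h$ by a jump, placed at the leaf of the adjacent traversal of that half. If the half has no traversal, place the jump at $X^\downarrow$, where $X$ is the cell of the adjacent core.

Each core, with its adjacent half-legs or home jumps, gives one segment. Its two records are placed at the leaves of the first and last traversals of the core. All jumps to hubs together cost at most $(3/\delta)\cdot2\theta\Delta\cdot N=6\epsilon N\Delta$.

*Gates.* For each route hub we create an initial gate of value $0$, and a final gate of value $Q$ for each possible index.

Consider the junction between the $i$-th and $(i+1)$-th segments of a route. Its *type* consists of $i$, the hub of the route, the hub of the leg, and a bit $\phi$. The bit says whether the marked depot traversal lies in the first $i$ cores. Its *load* is the number of edges that the route serves before the junction.

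Put $\epsilon'=\epsilon\delta/12$. Let $x_1\leqslant\cdots\leqslant x_m$ be the loads of the junctions of one type. If $m\leqslant1/\epsilon'$, create an interior gate for each junction, with its exact load as value.

Otherwise, form consecutive groups of $g=\lceil\epsilon'm\rceil$ junctions, the last possibly smaller. Create one gate for each group, with the largest load of the group as value. Create one more gate of value $0$. The segment that ends at a junction enters the gate of its group. The segment that starts there leaves the gate of the preceding group, or the extra gate if the group is the first.

The arrival at junction $k$ and the departure at junction $k+g$ use the same gate. So the imbalance of this type is at most $2g\leqslant4\epsilon'm$, and the total imbalance is at most $\epsilon N$. Every segment enters a gate of value at least the true load and leaves one of value at most the true load. Hence $x'-x$ is at least the load of the segment.

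*Packets.* Let $P$ be a half-leg with at least one traversal. Orient it from its core, which lies in a cell $X$, toward its hub vertex $h$. Let $t_1$ be the root of the block of $X$, and let $t_2,t_3,\ldots$ be the higher block roots in order. Partition the leaves of $T$ into those below $t_1$ and, for each $j$, those below $t_{j+1}$ but not below $t_j$.

Cut $P$ into maximal subwalks whose leaves lie in one class. We call them *outer fragments*.

- A fragment of the first class has *site* $X$. Its ends are $h$ or lie in the bags of $X^\uparrow$, $X^\downarrow$, and $t_1$. Its *working block* is the block with root $t_1$.
- A fragment of the class between $t_j$ and $t_{j+1}$ has site $t_j$. Its ends are $h$ or lie in the bags of $t_j$ and $t_{j+1}$. Its working block is the block with root $t_{j+1}$.

Inside an outer fragment, take each maximal subwalk whose leaves lie below the root $t'$ of a child of the working block. This is an *inner fragment* with site $t'$. The core does not lie below $t'$, so the ends of this fragment lie in $B_{t'}\cup\{h\}$.

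A *family* consists of all inner fragments, or all outer fragments, that have the same site, ends, and leg hub. The leg of a fragment meets the bag of its site; for a site $X$, it meets the bag of $X^\uparrow$ or $X^\downarrow$. By Lemma 3, a site therefore has at most $2f$ hubs. The number of families per site is bounded in terms of $b$ and $f$.

Apply Lemma 4 to every inner family. This gives the packets of level 1. Place the replacing draws and jumps at the site $t'$. The outer fragments now have weight zero or weight in $[1,2\delta Q]$. Apply Lemma 4 to every outer family, which gives the packets of level 2. Place the replacing draws and jumps at $X^\downarrow$, where $X$ is the cell of the segment concerned. In both cases the anchor is $h$, and all other links keep their places.

*Verification.* Lemma 4 gives (P1) and strict (P2). Every vertex of a leg is within $\delta\Delta+\theta\Delta\leqslant2\delta\Delta$ of $h$. A leg contains a service only if $\delta Q\geqslant1$. This gives (P3).

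Condition (S1) holds by construction. The draws of a segment weigh at most $(1+2\epsilon)^2\leqslant1+5\epsilon$ times the load of its half-legs, so strict (S2) holds. Each of the two rounds of grouping adds jumps of cost at most $3\epsilon$ times the total length of the half-legs. Since $Z\leqslant N\Delta$, the sketch costs at most $Z+O(\epsilon)N\Delta$. There are $O(n^2)$ traversals and $O(n^2+n/\epsilon)$ draws, so all multiplicities are at most $n^3$.

The number of packets is at most $\kappa_1$ times the number of cells, where $\kappa_1$ does not depend on $\Gamma$. If there is only one cell, there are no legs and no packets. Taking $\Gamma\geqslant24\kappa_1/(\epsilon\delta)$ therefore gives (C).

The vertex of a hub is visible at every node whose bag meets its walk, and at all descendants of such a node. In particular, the vertex $h$ of a leg is visible at its leaves, at the sites of its inner fragments, and at $X^\downarrow$ for both adjacent cores. The other ends of outer fragments are also visible at $X^\downarrow$. So all placements are legal, and (W2) holds.

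It remains to check (W1) and (W3).

- The scope of a segment lies in its cell. So a node lies in fewer than $\Gamma$ segment scopes.
- For a fixed hub, the union of the trees $T_P^+$ is connected. The scope of a gate lies in this union for its route hub, and, if the gate is interior, also in the union for its leg hub. So a node lies in a bounded number of gate scopes.
- The scope of a level-1 packet lies below its site.
- The scope of a level-2 packet lies in its working block and the roots of the children of that block, together with the subtree below its site if the site is a block root.

Hence a node lies in $O(2^\sigma+\ell/\sigma)=O(\log n/\log\log n)$ packet scopes. A block root carries a bounded number of distinct links for each of $O(2^\sigma)$ packets. A node $X^\downarrow$ carries $O(\ell/\sigma)$ distinct links for each of fewer than $\Gamma$ segments. Apart from these, a leaf carries at most three links. The non-local links of a segment are its home jumps and its links at $X^\downarrow$. Thus (W1) and (W3) hold for a large enough $\kappa$. ■

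## 5 Computing a Sketch

**Lemma 6** If a strict sketch of cost $Z'$ exists, then a sketch of cost at most $(1+\epsilon)Z'$ can be found in polynomial time.

**Proof** Put $\gamma=\epsilon/(6(\ell+2))$, so that $(1+\gamma)^{\ell+2}\leqslant1+\epsilon/3$. Fix a set of $(\log n)^{O(1)}$ *allowed multiplicities*. It contains, for each positive integer $k\leqslant n^3$, an integer of the same parity in $[k,(1+\gamma)k]$.

By (W1), a greedy top-down numbering gives the packets names in $\{1,\ldots,K\}$ that differ whenever their scopes intersect. Segments and gates are named in the same way.

A *partial sketch* at $t$ consists of everything placed at the descendants of $t$. An object is *open* if its scope contains both $t$ and its parent. The *terminals* of an open packet or segment are of two kinds: the vertices of its placed links that are visible at $t$, and its ends.

By (W2), a packet has at most $b+3$ terminals. By (W3), a segment has at most $b+2K+2$. A vertex that is no longer visible cannot receive further links.

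The *discrete summary* of a partial sketch records the following.

1. The contributions so far to the three quantities in (C).
2. For each open gate, its label, its kind, and the number of entering minus leaving segments so far.
3. For each open segment, the labels and kinds of its gates, which records have been placed, the numbers of services and of distinct non-local links, and whether it has touched a depot.
4. For each open packet, its level, $\mu_p$, its anchor, and whether its ends coincide. An end that is visible at $t$ is recorded by name. For any other end, we record only whether it has already been identified with a vertex below $t$.
5. For each open packet and segment, its terminals, the parities of their degrees, and their partition into connected components.

A gate needs $O(\log n)$ bits. A segment needs $O(\log n+K\log\log n)$ bits, and a packet needs $O(\log\log n)$ bits. The total is $O(\log n)$.

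The *numerical summary* consists of $O(K)$ numbers. For each open segment it gives the weight of its draws so far. For each open packet it gives the weight of its links and the number of its draws so far. It also gives, for each subset of the terminals of the packet, the minimum number of placed links in a cut that separates this subset from the other terminals.

Each number is zero or lies between $n^{-3}$ and $n^{O(1)}$. Classify a positive number by the integer part of its logarithm to the base $1+\gamma$, and put zero in its own class. The classes of all the numbers take $O(K\log\log n)=O(\log n)$ bits.

We process $T$ from the leaves upward. At $t$ we combine stored partial sketches of the children, in all consistent ways, with a choice of what is placed at $t$ and of which scopes begin or end there. We use only allowed multiplicities. By (W1), such a choice has $O(\log n)$ bits.

The conditions are checked as follows.

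- Condition (P3) and the placement conditions are checked when a link or record is placed, or from the discrete summary. A service leaf must carry its service exactly once.
- An invisible end of a packet must be identified with a vertex in exactly one branch.
- When a vertex other than an end ceases to be visible, its degree must be even and its component must contain another terminal.
- When a scope ends, the remaining conditions on its object are read off from the two summaries. In particular, $\lambda_p$ is the least of the cut values that separate the ends.

For each discrete summary and each vector of classes, we store a cheapest partial sketch. This takes polynomial time, and anything accepted at the root is a sketch.

Now take a strict sketch of cost $Z'$, and raise its multiplicities to allowed ones. Its discrete summaries do not change. Its cost and its numbers grow by a factor of at most $1+\gamma$. Call the result $\Sigma$.

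We claim that a node of height $j$ stores a partial sketch with three properties. It has the discrete summary of $\Sigma$, it costs no more than the corresponding part of $\Sigma$, and its numbers are within a factor $(1+\gamma)^{j+1}$ of those of $\Sigma$.

To prove the claim, combine the partial sketches given by induction with the choice that $\Sigma$ makes at the node. The new numbers arise from the old ones and the new multiplicities by sums, minima, and multiplication by weights fixed in the discrete summary. These operations do not increase relative errors. So the numbers are within a factor $1+\epsilon/3$ of those of the strict sketch. Because
$$(1+\epsilon/3)^2\leqslant1+\epsilon\quad\text{and}\quad(1-6\epsilon)(1+\epsilon/3)\leqslant1-5\epsilon,$$
the tests of (P2) and (S2) succeed. All other tests depend only on discrete data. Passing to the stored representative loses one more factor $1+\gamma$ in the numbers and does not increase the cost. This proves the claim, and the lemma follows at the root. ■

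> **Algorithm 1** *SKETCH*$(U,\Delta,\eta)$
>
> **Step 1:** Construct $T$, and let $\epsilon$ be a sufficiently small absolute constant times $\min\{\eta,1\}$.
>
> **Step 2:** For each $N=1,\ldots,n$, run the dynamic program of Lemma 6.
>
> **Step 3:** Convert each sketch found into routes by Lemma 2, and return the cheapest solution.

Lemmas 2, 5, and 6 give the following result.

**Theorem 1** Fix $w$ and $\eta>0$. Consider an equal-demand MCARP instance of treewidth at most $w$, with any number of depots, and a set $U$ whose pairwise distances are at most $\Delta$. Suppose that some solution of cost $Z$ has $N$ routes, each lying in $U$ and costing at most $\Delta$. Then Algorithm 1 returns, in polynomial time, a feasible solution of expected cost at most $Z+\eta N\Delta$.

## 6 Multi-Depot CARP on Graphs of Bounded Treewidth

From now on, $\epsilon\in(0,1)$ denotes the accuracy of the final algorithm. For an edge $e=\{u,v\}$, put
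$$\rho(e)=c(e)+\min\{r(u),r(v)\}.$$
Both ends $x$ of $e$ satisfy $0\leqslant\rho(e)-r(x)\leqslant c(e)$. A route that serves $e$ costs at least $\rho(e)$. Call a solution *$\Lambda$-local* if every route costs at most $\Lambda\rho(e)$ for each edge $e$ that it serves.

> **Algorithm 2** *MCARP*$(\Lambda,\epsilon)$, for $\Lambda\geqslant2$
>
> **Step 1:** Serve the edges with $\rho(e)=0$ at no cost. Put $m=\lceil1/\epsilon\rceil$, and choose $\xi\in\{0,\ldots,m-1\}$ uniformly at random. For each integer $i\equiv\xi\pmod m$, let $R_i$ consist of the required edges with $\Lambda^i\leqslant\rho(e)<\Lambda^{i+m}$.
>
> **Step 2:** For each nonempty $R_i$, put $L_i=\Lambda^{i+m+1}$ and sample a partition by Fact 2 with $L=L_i/\epsilon$. Assign each edge of $R_i$ to the part containing a fixed one of its ends.
>
> **Step 3:** For each part, serve the edges assigned to it by Algorithm 1. Let $U$ be the set of vertices within distance $L_i$ of the part, and use $\Delta=(\beta/\epsilon+2)L_i$ and $\eta=\epsilon/\big((\beta/\epsilon+2)\Lambda^{m+1}\big)$.
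>
> **Step 4:** Return all routes found.

**Lemma 7** For fixed $w$, $\Lambda$, and $\epsilon$, Algorithm 2 runs in polynomial time. If a $\Lambda$-local solution of cost $Z$ exists, it returns a solution of expected cost at most $(1+\epsilon)^3Z$.

**Proof** The values $\rho(e)$ served by one route differ by a factor of at most $\Lambda$. So the route serves at most two classes $R_i$, and it serves two with probability at most $\epsilon$. Make one copy of it for each class that it serves.

A copy for $R_i$ costs between $\Lambda^i$ and $L_i$. In expectation, it therefore visits at most $1+\epsilon$ parts. Make one copy for each part to which one of its served edges is assigned. The copies give reference solutions for all calls in Step 3, with expected total cost at most $(1+\epsilon)^2Z$.

In each call, $\eta\Delta=\epsilon\Lambda^i$, which is at most $\epsilon$ times the cost of any reference route. Theorem 1 completes the proof. ■

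To obtain local solutions we cut routes into pieces. A *tree in $G$* is a rooted tree with a map to $G$ that sends vertices to vertices and edges to edges and preserves incidence. A walk is one example.

**Lemma 8** Let $S$ be a tree in $G$ whose root is mapped to a depot, and put $\Lambda_0=5\mathrm e^{1/\epsilon}/\epsilon$. The edges of $S$ can be partitioned into subtrees with two properties. The values $r$ at their highest vertices sum to at most $3\epsilon\,c(S)$. Each subtree $S'$ satisfies
$$c(S')+2\max_{v\in S'}r(v)\leqslant\Lambda_0\,\rho(e)\qquad\text{for all edges }e\text{ of }S'.$$

**Proof** Put $M=\mathrm e^{1/\epsilon}$ and choose $\xi\in[0,1)$ uniformly at random. The *band* of a positive number $y$ is $\lfloor\log_My-\xi\rfloor$, and zero has its own band. Detach an edge $e$ from its end $v$, giving it a private copy of $v$, whenever $\rho(e)$ and $r(v)$ lie in different bands.

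Each detachment creates one new component, whose highest vertex is $v$ or its copy. If $r(v)>0$, the detachment has probability at most
$$\epsilon\ln\big(\rho(e)/r(v)\big)\leqslant\epsilon\,c(e)/r(v).$$
So for some $\xi$, the values $r$ at the highest vertices sum to at most $2\epsilon\,c(S)$.

All edges of a component lie in the same band. Components in the band of zero need no further work. If the band is $[A,MA)$, then all edge costs and all values $r$ in the component are below $MA$.

While such a component costs more than $3MA/\epsilon$, take a deepest vertex whose subtree costs at least $MA/\epsilon$. Split off a minimal set of its branches of total cost at least $MA/\epsilon$. This piece costs at most $3MA/\epsilon$, and the value $r$ at its highest vertex is at most $\epsilon$ times its cost. These pieces add at most $\epsilon\,c(S)$ to the sum. Every final piece satisfies the required inequality, since $3MA/\epsilon+2MA\leqslant\Lambda_0A$. ■

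**Lemma 9** With $k$ depots, there is a $(k\Lambda_0/\epsilon)$-local solution of cost at most $(1+6\epsilon)(1+2\epsilon)Z^*$.

**Proof** Apply Lemma 8 to each optimal route, viewed as a walk that starts at its depot. At every cut vertex, insert a trip to a nearest depot and back. This increases the cost by a factor of at most $1+6\epsilon$. The route now consists of walks between depots. Each such walk costs at most $\Lambda_0\rho(e)$ for every edge $e$ that it serves.

These walks form an Eulerian digraph on the depots. Decompose it into simple cycles. Each cycle has at most $k$ walks and is a feasible route.

If a walk costs less than $\epsilon/k$ times its cycle, serve its edges by a new route that traverses it there and back. The cycle still traverses this walk, without serving it. This increases the cost by a factor of at most $1+2\epsilon$. Every resulting route is local as claimed. ■

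**Theorem 2** Fix $w$ and $k$. For equal demands and arbitrary capacity, the following problems have a randomized PTAS on graphs of treewidth at most $w$:

(a) the fixed destination MCARP with at most $k$ depots;

(b) the nonfixed destination MCARP with any number of depots.

**Proof** Part (a) follows from Lemmas 7 and 9 after rescaling $\epsilon$.

For (b), contract all depots into one, as in Ref. [5]. The treewidth becomes at most $w+1$, since the new vertex can be added to every bag. Every nonfixed destination solution gives a solution of the contracted instance with the same cost. Conversely, split each route of the contracted instance at its visits to the depot. The pieces correspond to walks between depots of $G$, with the same total cost. Now apply (a) with $k=1$. ■

**Remark 1** With required loops, Theorem 2 covers the unit-demand CVRP and MCVRP. It also covers splittable integer demands given in unary.

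## 7 Multi-Depot CARP on a Tree

On a tree, the pieces of a route can be closed separately. This removes the dependence on the number of depots.

**Lemma 10** If $G$ is a tree, possibly with loops, there is a $2\Lambda_0$-local solution of cost at most $(1+6\epsilon)Z^*$.

**Proof** An optimal route traverses each of its non-loop edges at least twice. Let $S$ consist of its distinct edges, rooted at its depot, with each loop unfolded into a pendant edge. Apply Lemma 8 to $S$.

For each resulting subtree, form a route that traverses its non-loop edges twice and its loops once. Join the highest vertex of the subtree to a nearest depot and back. The new route serves a subset of the edges served by the original route, so it respects the capacity. It costs at most $2\Lambda_0\rho(e)$ for each of its served edges $e$. The trips to depots cost at most $6\epsilon\,c(S)$ in total. ■

Combining Lemmas 7 and 10 gives the last result.

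**Theorem 3** The equal-demand fixed destination MCARP on trees, possibly with loops, has a randomized PTAS for arbitrary capacity and any number of depots.

**Remark 2** We do not obtain a PTAS for fixed destinations with unboundedly many depots on all graphs of bounded treewidth. Lemma 7 applies to such instances, but a near-optimal local solution need not exist. For example, take a long required cycle with a depot at every vertex and large $Q$. One route can serve it, whereas short routes pay twice its length.
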